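# Under Markovian Noise, Gradient-Free Optimization Pays for the Condition Number Only up to the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a $\mu$-strongly convex, $L$-smooth function on $\mathbb R^d$ from one-point function values. The noise has variance $\sigma^2$ and is driven by a Markov chain with mixing time $\tau$. Prokhorov, Chebykin, Gasnikov and Beznosikov gave upper and lower bounds for this problem that differ by the condition number $\kappa=L/\mu$. We improve both. Squared distance $\varepsilon\le\sigma/\mu$ to the minimizer is reached with
$$\tilde O\Big(\min\{\kappa,d\}\,\frac{d(d+\tau)\sigma^2}{\mu^2\varepsilon^2}\Big)$$
oracle calls, and the noise need not be bounded. For finite-variance noise and $\tau\ge d$, a new lower bound matches this rate in every parameter, up to logarithms. The bound with $d$ in place of the minimum also holds for non-smooth functions.

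## 1 Introduction

When a system is tuned while it runs, each trial returns one number, and consecutive trials share much of their noise. Prokhorov, Chebykin, Gasnikov and Beznosikov [1] modelled this by a zero-order oracle driven by a Markov chain. They showed that the dimension and the mixing time enter the complexity through their sum.

For two-point feedback their bounds match up to logarithms. For one-point feedback, their Theorems 1 and 2 place the number of oracle calls between
$$\Omega\Big(\frac{d(d+\tau)\sigma^2}{\mu^2\varepsilon^2}\Big)\qquad\text{and}\qquad\tilde O\Big(d\sqrt\kappa+\kappa\,\frac{d(d+\tau)\sigma^2}{\mu^2\varepsilon^2}\Big).\tag{1}$$
The gap $\kappa$ can be arbitrarily large. We close it for finite-variance noise in the regime $\tau\ge d$, where correlation dominates the cost.

### 1.1 Related works

⋄ **Zero-order methods with independent noise.** Lattimore and György [2] and Fokkema et al. [3] sample from a Gaussian whose covariance is updated by Hessian estimates. They reach function gap $\Delta$ in $\tilde O(d^3/\Delta^2)$ calls without smoothness. Obozov, Dvinskikh and Gasnikov [4] lowered the dimension exponent to $2+1/\sqrt2\approx2.707$. Rajaraman and Han [5] showed that it is at least $5/2$. For smooth strongly convex functions on a ball, [4] gives a lower bound with leading factor $d^2\min\{\kappa,\sqrt d\}$.

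⋄ **Markovian methods.** With gradient feedback, correlation multiplies the stochastic term by $\tau$ [6]. A method for independent noise can always be *thinned*, by keeping one answer in every $\tilde O(\tau)$. Thinning [4] gives at best the factor $d^{2.707}\tau$. The batching in [1], which builds on Duchi et al. [7], avoids this product. It uses isotropic smoothing, which is the source of the factor $\kappa$.

⋄ **Deterministic errors.** Risteski and Li [8] determined how large a fixed adversarial error in the function values can be before polynomially many queries stop sufficing. At high accuracy the threshold is about $\Delta/d$.

⋄ **Hypothesis.** The lower bounds of [4, 5] hide a matrix with about $d^2$ entries. A slow chain allows many more than $d^2$ queries per mixing time. One might therefore expect the conditioning to disappear from the coefficient of $\tau$, making the left side of (1) sharp for large $\tau$.

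### 1.2 Our contribution

For finite-variance noise the hypothesis is false, and neither side of (1) is sharp in general. The correct factor is $\min\{\kappa,d\}$.

⋄ **Upper bound.** Theorem 1 replaces $\kappa$ by $\min\{\kappa,d\}$ and weakens bounded noise to finite variance. For $\tau\ge d$, it gains a factor $\kappa/d$ over [1] when $\kappa>d$, and at least $d^{0.707}$ over the thinned method of [4].

⋄ **Non-smooth problems.** For Lipschitz constant $G$, [1] obtains the stochastic term $d(d+\tau)\sigma^2G^2/(\mu^4\varepsilon^3)$. Theorem 1′ gives $d^2(d+\tau)\sigma^2/(\mu^2\varepsilon^2)$, with $G$ only inside logarithms.

⋄ **Lower bounds.** Theorem 2 raises the coefficient of $\tau$ by the factor $\min\{\kappa,d\}$, up to logarithms. It also matches the dependence of Theorem 1 on the failure probability.

**Table 1.** Coefficient of $\sigma^2/(\mu\varepsilon)^2$, without logarithms. The results of [4] concern a bounded domain and use the second moment of the values in place of $\sigma^2$.

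| | Upper bound | Lower bound |
|---|---|---|
| Prokhorov et al. [1] | $\kappa\,d(d+\tau)$ | $d(d+\tau)$ |
| From independent noise [4, 5] | $d^{2.707}\tau$ | $\min\{\kappa,\sqrt d\}\,d^2$ |
| **This paper** | $\min\{\kappa,d\}\,d(d+\tau)$ | $\min\{\kappa,d\}\,d\tau$ |

Throughout, $\lesssim$ and $\simeq$ hide universal constants. A tilde hides powers of logarithms of the problem parameters.

## 2 Main results

We consider
$$\min_{x\in\mathbb R^d}f(x),\qquad f(x)=\mathbb E_{Z\sim\pi}F(x,Z),$$
with $F$ measurable. The $i$-th oracle call, made at a point $x$, returns $F(x,Z_i)$. We are given $x^0$ and $R$ such that $\|x^0-x^*\|\le R$ for a minimizer $x^*$, and we write $f^*=f(x^*)$. The constants in the assumptions are known to the algorithm.

**Assumption 1.** The function $f$ is convex and its gradient is $L$-Lipschitz.

**Assumption 1′.** The function $f$ is convex, and $\|\nabla f(x)\|\le G+L\|x-x^*\|$ wherever the gradient exists.

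Assumption 1 implies Assumption 1′ with $G=0$.

**Assumption 2.** The function $f$ is $\mu$-strongly convex.

**Assumption 3.** The sequence $(Z_i)$ is a Markov chain, unaffected by the queries, with kernel $\mathrm Q$, invariant law $\pi$ and an arbitrary initial law. For all $j\ge1$,
$$\sup_{z,z',A}|\mathrm Q^j(z,A)-\mathrm Q^j(z',A)|\le4^{-\lfloor j/\tau\rfloor}.$$

**Assumption 4.** For every $x$, $\mathbb E_\pi|F(x,Z)-f(x)|^2\le\sigma^2$.

The upper bound of [1] requires $|F-f|\le\sigma$ everywhere. Its lower bound is proved under Assumption 4 and then adapted to bounded noise by clipping.

### 2.1 Batching technique

Our methods query in *passes*. A pass discards some oracle calls and then evaluates a list of points, one call per point. The number and lengths of the passes are fixed in advance. In the *ideal model*, different passes see independent stationary copies of the chain.

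**Lemma 1.** Suppose there are $J$ passes, each starting with $\tau\lceil\log_4(8J)\rceil$ discarded calls. Then the law of the output is within total variation $1/8$ of its law in the ideal model.

States within a pass remain correlated. The next lemma extends the variance decomposition of [1, 7] to general features and finite variance.

**Lemma 2.** Let $\mathbf Z_i$ consist of $r$ independent stationary copies of the chain. Let $e_i\sim\mathcal N(0,I)$ be independent of each other and of these chains. Suppose a scalar function $U$ and a map $A:\mathbb R^d\to\mathbb R^d$ satisfy
$$\mathbb E\,U(e,\mathbf Z_1)^2\le v^2\ \text{ for every fixed }e,\qquad\mathbb E\,A(e_1)A(e_1)^\top\preceq\beta^2I.$$
Then, for $b=d+r\tau$,
$$\mathbb E\Big\|\frac1b\sum_{i=1}^bU(e_i,\mathbf Z_i)A(e_i)\Big\|^2\le9\beta^2v^2.$$

The lemma covers $A(e)=(ee^\top-I)w$ for a unit vector $w$, as well as $A(e)=e$. So Hessian estimates also pay $d+\tau$ instead of $d\tau$.

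**Compressed values.** A steep function may take huge values on a small part of the sampling distribution, which would bring $L$ back into the variance. To prevent this, we estimate $\psi(f(x)-c)$ for a reference level $c$, where
$$\psi(v)=M\arctan(v/M),\qquad M=6\sigma.$$
Applying $\psi$ directly to a noisy value creates a bias. We reduce it by a standard Monte Carlo device, a Taylor expansion with independent factors. Given $r=5q-1$ values $F_1,\dots,F_r$ at $x$, let $\bar F$ be the median of the last $4q-1$, and set
$$U=\sum_{j=0}^q\frac{\psi^{(j)}(\bar F-c)}{j!}\prod_{i=1}^j(F_i-\bar F).\tag{2}$$

**Lemma 3.** If the $F_i$ are independent, with mean $f(x)$ and variance at most $\sigma^2$, then
$$\mathbb EU^2\le9M^2,\qquad|\mathbb EU-\psi(f(x)-c)|\le M2^{-q}.$$

### 2.2 Algorithm

Algorithm 1 aims at a function gap $\Delta$. Replace $F(x,z)$ by $F(x^0+Rx,z)/\Delta$ and $\sigma$ by $1+\sigma/\Delta$. In these units the target gap is $1$, and
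$$\|x^*\|\le1,\qquad\sigma\ge1,\qquad\|\nabla f(x)\|\le\Gamma(1+\|x-x^*\|),\tag{3}$$
where $\Gamma=1+(GR+LR^2)/\Delta$.

**Table 2.** Parameters of Algorithm 1. Here $C_0$ is a large universal constant.

| Role | Value |
|---|---|
| Logarithmic factor | $\Lambda=C_0\log(2d\sigma\Gamma)$ |
| Step sizes | $\eta=1/(\sigma^2\Lambda^2)$, $\ \lambda=1/(d\Lambda^3)$ |
| Iterations | $T=\lceil d^2\sigma^2\Lambda^8\rceil$ |
| Batching | $q=\lceil\Lambda\rceil$, $\ r=5q-1$, $\ b=d+r\tau$ |
| Gradient feature | $a(e)=\big(1-\lambda(\Vert e\Vert^2-d-1)\big)e$ |

**Algorithm 1.** Set $m_0=0$ and $P_0=I$. For $n=0,\dots,T-1$:

1. Draw $X_n\sim\mathcal N(m_n,P_n^{-1})$. Evaluate it in one pass and call the answer $c_n$.
2. Draw $e_1,\dots,e_b\sim\mathcal N(0,I)$. Make $r$ passes through the points $m_n+P_n^{-1/2}e_i$. At each point compute $U_i$ by (2) with $c=c_n$.
3. Set $\hat g=\frac1b\sum_iU_i\,a(e_i)$ and $\hat H=\frac1b\sum_iU_i(e_ie_i^\top-I)$.
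4. Set $K=I+2\eta\lambda\hat H+2\eta^2\lambda^2\hat H^2$ and $\tilde P=P_n^{1/2}KP_n^{1/2}$.
5. Let $m_{n+1}$ be the projection of $m_n-\eta P_n^{-1/2}K^{-1}\hat g$ onto the Euclidean unit ball, in the norm defined by $\tilde P$. Set $P_{n+1}=\tilde P+I/T$.

Return $X_n$ for a uniformly random $n\in\{0,\dots,T-1\}$.

The Gaussian update and its potential function follow [2, 3]. Compressing the values by a monotone map, and using monotonicity along rays from $x^*$, goes back to Lee and Valiant [9].

**Theorem 1.** Let Assumptions 1–4 hold, with $\varepsilon\le\min\{R^2,\sigma/\mu\}$ and $\delta\le1/2$. There is an algorithm whose output satisfies $\|\hat x-x^*\|^2\le\varepsilon$ with probability at least $1-\delta$, and which makes
$$\tilde O\Big(\min\{\kappa,d\}\,\frac{d(d+\tau)\sigma^2}{\mu^2\varepsilon^2}\,\log\frac1\delta\Big)\quad\text{one-point oracle calls.}$$
The hidden logarithms do not depend on $\tau$ or $\delta$. Under Assumption 1′ in place of Assumption 1, the same holds with $d$ in place of $\min\{\kappa,d\}$.

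The branch with factor $d$ follows from a statement that needs neither smoothness nor strong convexity.

**Theorem 1′.** Let Assumptions 1′, 3 and 4 hold. With probability at least $3/4$, Algorithm 1 returns a point with $f(\hat x)-f^*\le\Delta$. In the original units it makes
$$O\Big(d^2(d+\tau)\Big(1+\frac{\sigma^2}{\Delta^2}\Big)\Lambda^{10}\Big)\quad\text{one-point oracle calls.}$$

**Remark.** Theorem 1 also gives the guarantee $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ used in [1]. Apply it with accuracy $\varepsilon/2$ and $\delta=\varepsilon/(8R^2)$, then project onto the ball of radius $R$ around $x^0$. Hence for $\varepsilon\le\sigma/\mu$ it is never worse than (1), up to logarithms.

### 2.3 Lower bounds

Put $\ell=8\log\big(2d\tau\log(1/\delta)\big)$ and $\bar d=\max\{1,d/\ell\}$.

**Theorem 2.** Let $\kappa\ge3$, $R^2\ge6\varepsilon$ and $\delta\le1/16$. Suppose a possibly randomized algorithm makes at most $N$ calls, and achieves $\|\hat x-x^*\|^2\le\varepsilon$ with probability at least $1-\delta$ on every instance that satisfies Assumptions 1–4 with a stationary chain.

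(a) If $\sigma\ge4000\mu\varepsilon$, then
$$N\gtrsim\min\{\kappa,\bar d\}\,\frac{\bar d\,\tau\,\sigma^2}{\mu^2\varepsilon^2}\,\log\frac1\delta.\tag{4}$$

(b) There is a noise level $\sigma\simeq\mu\varepsilon/\sqrt{\bar d\min\{\kappa,\bar d\}}$ at which (4) holds even if only instances with $|F-f|\le\sigma$ are allowed.

**Corollary.** Under the conditions of Theorem 2(a), the minimax complexity for $\tau\ge d$ is
$$\tilde\Theta\Big(\min\{\kappa,d\}\,\frac{d\tau\sigma^2}{\mu^2\varepsilon^2}\,\log\frac1\delta\Big).$$

**Discussion.** In $N$ calls a lazy chain refreshes about $N/\tau$ times. A state of probability $p\approx\tau/N$ may therefore never appear. Within the variance budget, that state can shift the mean by any function of size $\sigma\sqrt p$, so it acts as a deterministic error. This rare-event argument is familiar from mean estimation [10].

We combine it with a hidden-direction construction in the spirit of [8]. Our family is smooth and strongly convex, and an error of about $\mu\varepsilon/\sqrt{d\min\{\kappa,d\}}$ conceals its minimizer. Equating the two sizes gives (4).

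The upper bound in (1) is asserted at all noise levels. Part (b) therefore shows that for $\kappa\le\bar d$ its factor $\kappa$ cannot be lowered beyond logarithms, even under bounded noise.

Two cases remain open.

- For bounded noise with $\sigma\gg\mu\varepsilon$, Theorem 1 applies, but the construction in (a) does not survive clipping. We do not prove optimality there.
- For $\tau<d$ our two bounds differ. This range includes independent noise. For large $\kappa$ and $\tau<d^{1-1/\sqrt2}$, thinning [4] gives a smaller dimension factor than Theorem 1.

## A Appendix overview

Section B proves Lemmas 1–3, then Theorem 1′, and then Theorem 1. Section C proves Theorem 2 and can be read on its own.

## B Proofs of upper bounds

### B.1 Markov variance reduction

**Proof of Lemma 1.** Averaging Assumption 3 over $z'\sim\pi$ shows that $\mathrm Q^j(z,\cdot)$ is within total variation $4^{-\lfloor j/\tau\rfloor}$ of $\pi$. So, given the earlier passes, the first retained state of a pass has law within $1/(8J)$ of $\pi$. Replace these $J$ conditional laws by $\pi$, one at a time. The joint law of the retained states changes by at most $1/8$. The output is a function of these states and independent randomness. ∎

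**Proof of Lemma 2.** Write $\mathbf Q$ and $\boldsymbol\pi$ for the kernel and invariant law of the product chain. Its $j$-step law is within total variation $\delta_j=r4^{-\lfloor j/\tau\rfloor}$ of $\boldsymbol\pi$. For a vector function $\bar h$ with mean zero, Cauchy–Schwarz gives
$$\|\mathbf Q^j\bar h(z)\|^2=\Big\|\int\bar h\,d\big(\mathbf Q^j(z,\cdot)-\boldsymbol\pi\big)\Big\|^2\le2\delta_j\int\|\bar h\|^2\,d\big(\mathbf Q^j(z,\cdot)+\boldsymbol\pi\big).$$
Integrating over $z$ yields the classical mixing inequality $\|\mathbf Q^j\bar h\|_{L^2}\le2\sqrt{\delta_j}\,\|\bar h\|_{L^2}$.

Let $h(z)=\mathbb E_e[U(e,z)A(e)]$. For each unit vector $w$, Cauchy–Schwarz gives $\langle h(z),w\rangle^2\le\beta^2\,\mathbb E_eU(e,z)^2$. Hence $\|h\|_{L^2}^2\le\beta^2v^2$.

Expand the square in the lemma. Each diagonal term is at most $d\beta^2v^2$. For $i\ne j$ the directions are independent, so the corresponding term is
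$$\mathbb E\langle h(\mathbf Z_i),h(\mathbf Z_j)\rangle\le\beta^2v^2\big(1+2\sqrt r\,2^{-\lfloor|i-j|/\tau\rfloor}\big).$$
Here we split $h$ into its mean and its centered part. Since $\sum_{j\ge1}2^{-\lfloor j/\tau\rfloor}\le2\tau$, the total is at most
$$\beta^2v^2\Big(1+\frac{d+8\sqrt r\,\tau}b\Big)\le9\beta^2v^2.\qquad∎$$

### B.2 Properties of compressed values

**Proof of Lemma 3.** Write $f=f(x)$. Differentiating $\arctan'(v)=\operatorname{Im}(v-\mathrm i)^{-1}$ gives
$$|\psi^{(j)}|/j!\le M^{1-j}\qquad(j\ge1).$$

If $|\bar F-f|>2\sigma s$, then at least $2q$ of the $4q-1$ values deviate from $f$ by more than $2\sigma s$. By Chebyshev's inequality, this has probability at most $\binom{4q-1}{2q}(2s)^{-4q}\le s^{-4q}$. Integrating the tail gives $\mathbb E|\bar F-f|^{2q}\le2(2\sigma)^{2q}$. Therefore
$$\big\|\sigma^2+(\bar F-f)^2\big\|_{L^q}\le9\sigma^2=(M/2)^2.$$

Given $\bar F$, the $j$-th product in (2) has second moment at most $(\sigma^2+(\bar F-f)^2)^j$. Thus
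$$\|U\|_{L^2}\le\frac\pi2M+\sum_{j=1}^qM^{1-j}(M/2)^j\le3M.$$

Finally, $\mathbb E[U\mid\bar F]$ is the degree-$q$ Taylor polynomial of $\psi$ about $\bar F-c$, evaluated at $f-c$. The bias is therefore at most $M^{-q}\,\mathbb E|\bar F-f|^{q+1}\le M2^{-q}$. ∎

### B.3 Inequalities for one iteration

In B.3 and B.4 we work in the ideal model and in the units (3). The algorithm is unchanged if a constant is added to $F$, so we take $f^*=0$. Constants hidden by $\lesssim$, and constants denoted $C$, do not depend on $C_0$.

Let $\mathbb E_n$ and $\mathbb P_n$ denote conditioning on the history before iteration $n$. Define
$$y_n=P_n^{1/2}(x^*-m_n),\qquad\Psi_n=\|y_n\|^2-\lambda^{-1}\log\det P_n,\qquad D=\frac1{4\lambda\sqrt\Lambda}.$$
Within one iteration we drop the index $n$ and put
$$x(e)=m+P^{-1/2}e,\qquad\varphi(e)=\psi(f(x(e))-c),$$
$$W(e)=\langle\nabla\varphi(e),e-y\rangle=\psi'(f(x(e))-c)\,\langle\nabla f(x(e)),x(e)-x^*\rangle.$$
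Let $w_n=\mathbb E_nW(e)$, averaged over both $c_n$ and an independent $e\sim\mathcal N(0,I)$.

Since $1+s+s^2/2\ge1/2$ for all real $s$, we have $K\succeq I/2$. Hence $P\succeq I/T$ at every iteration, and also $\|m\|\le1$. By (3) and convexity, the quantities $\|\nabla f(x(e))\|$, $f(x(e))$ and $W(e)$ all lie in $[0,\Xi(e)]$ almost everywhere, where
$$\Xi(e)=\Gamma\big(3+\sqrt T\|e\|\big)^2.$$

Set $V=e^{\Lambda/100}$. Each of $T$, $M(d+D)$ and $\|\Xi\|_{L^2}$ is at most $C(d\sigma\Gamma\Lambda)^8$. So for large $C_0$,
$$T,\ \ M(d+D),\ \ \|\Xi\|_{L^2}\ \le V,\qquad2^{-q}\le V^{-50}.\tag{5}$$

Rotation invariance and $\lambda\le1/d$ give $\mathbb E\,a(e)a(e)^\top\preceq CI$. For a unit vector $w$, the second moment matrix of $(ee^\top-I)w$ is $I+ww^\top$. Lemmas 2 and 3, applied conditionally on $c_n$, now yield
$$\mathbb E_n\|\hat g\|^2\le C\sigma^2,\qquad\mathbb E_n\hat H^2\preceq C\sigma^2I.\tag{6}$$

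**Lemma 4.** If $\|y_n\|\le D$, then $\mathbb E_n\Psi_{n+1}\le\Psi_n-\eta w_n+C\eta/\Lambda^2$.

*Proof.* The projection does not increase the $\tilde P$-distance to $x^*$, and $\|x^*-m_{n+1}\|\le2$. So
$$\|y_{n+1}\|^2\le(y+\eta K^{-1}\hat g)^\top K(y+\eta K^{-1}\hat g)+\frac4T\le y^\top Ky+2\eta\langle\hat g,y\rangle+2\eta^2\|\hat g\|^2+\frac4T.$$
We have $\log(1+s+s^2/2)\ge s-s^2/2$ for all real $s$. For $s\ge0$ this follows from $\log(1+s)\ge s-s^2/2$, and for $s<0$ from $1+s+s^2/2\ge e^s$. Hence
$$\log\det P_{n+1}-\log\det P\ge\log\det K\ge2\eta\lambda\operatorname{tr}\hat H-2\eta^2\lambda^2\operatorname{tr}\hat H^2.$$
Together these give
$$\Psi_{n+1}-\Psi_n\le-2\eta S+2\eta^2\big(\|\hat g\|^2+\lambda^2\|\hat Hy\|^2+\lambda\operatorname{tr}\hat H^2\big)+\frac4T,\tag{7}$$
where $S=\operatorname{tr}\hat H-\langle\hat g,y\rangle-\lambda y^\top\hat Hy$. By (6), $\lambda D\le1$ and $\lambda d\le1$, the last two terms have expectation $\lesssim\eta^2\sigma^2=\eta/\Lambda^2$.

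It remains to bound $\mathbb E_nS$ from below. Put $s=\langle e,y\rangle$. Then $S=\frac1b\sum_iU_i\,\chi(e_i)$, where
$$\chi(e)=\|e\|^2-d-s+\lambda s(\|e\|^2-d-1)-\lambda(s^2-\|y\|^2).$$
We have $\mathbb E|\chi|\lesssim d+D$. By Lemma 3 and (5), $\mathbb E_nS$ differs from $\mathbb E_n[\varphi\chi]$ by at most $CV^{-49}$.

The vector field $v(e)=(1+\lambda s)(e-y)$ satisfies
$$\operatorname{div}v=d(1+\lambda s)+\lambda(s-\|y\|^2),\qquad\langle v,e\rangle-\operatorname{div}v=\chi.$$
The function $\varphi$ is bounded and locally Lipschitz, with a gradient of polynomial growth. Gaussian integration by parts therefore gives
$$\mathbb E_n[\varphi\chi]=\mathbb E_n\langle\nabla\varphi,v\rangle=\mathbb E_n[W(1+\lambda s)]\ge\frac{w_n}2-\mathbb E_n\big[\Xi\,|\lambda s|\,\mathbf 1\{|\lambda s|>1/2\}\big].$$
The variable $\lambda s$ is centered Gaussian with variance at most $1/(16\Lambda)$. So the event in the indicator has probability at most $2e^{-2\Lambda}$. By Hölder's inequality with exponents $2,4,4$, the last expectation is at most $2V^{-49}$. Thus $\mathbb E_nS\ge w_n/2-C/\Lambda^2$, and (7) proves the lemma. ∎

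**Lemma 5.** For every stopping time $\nu\le T$, $\mathbb E\log\det P_\nu\le d\Lambda$.

*Proof.* Gaussian integration by parts and (5) give
$$\mathbb E_n\big[\varphi\,(e^\top Pe-\operatorname{tr}P)\big]=\mathbb E_n\big[\psi'(f(x(e))-c)\,\langle\nabla f(x(e)),P^{1/2}e\rangle\big]\le V\sqrt{\operatorname{tr}P}.$$
Adding the bias from Lemma 3, we get
$$\mathbb E_n\operatorname{tr}(P\hat H)\le V\sqrt{\operatorname{tr}P}+2M2^{-q}\operatorname{tr}P\le\frac{3\operatorname{tr}P}T+TV^2.$$
Now $\operatorname{tr}P_{n+1}=\operatorname{tr}(PK)+d/T$. Since $2\eta\lambda\le1$ and $\eta^2\lambda^2\sigma^2\le1/T$, (6) implies
$$\mathbb E_n\operatorname{tr}P_{n+1}\le(1+C/T)\operatorname{tr}P_n+2V^3.$$
The stopped process satisfies the same inequality. Hence $\mathbb E\operatorname{tr}P_\nu\lesssim V^4$, which is at most $e^\Lambda$ for large $C_0$. Conclude by $\log\det P\le d\log\operatorname{tr}P$ and Jensen's inequality. ∎

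This argument also shows that $\Psi_n$ is integrable, because $\|y_n\|^2\le4\operatorname{tr}P_n$ and $P_n\succeq I/T$.

**Lemma 6.** $\mathbb P_n(f(X_n)>1)\le\sqrt{\Lambda w_n}+1/V$.

*Proof.* Given the history, $x(e)$ and $X_n$ are independent and have the same law. For integers $j\ge1$, let $p_j=\mathbb P_n(j<f(X_n)\le j+1)$.

Suppose both function values lie in $(j,j+1]$ and $|c_n-f(X_n)|\le2\sigma$. This event has probability at least $\frac34p_j^2$. On it, $|f(x(e))-c_n|\le3\sigma=M/2$, so $\psi'\ge4/5$. Convexity then gives $W\ge4j/5$. These events are disjoint and $W\ge0$, so
$$w_n\ge\frac35\sum_{j\ge1}jp_j^2.$$
By Cauchy–Schwarz,
$$\Big(\sum_{j\le V^2}p_j\Big)^2\le(1+2\log V)\sum_jjp_j^2\le\Lambda w_n.$$
Markov's inequality and (5) give $\mathbb P_n(f(X_n)>V^2)\le1/V$. ∎

### B.4 Proof of Theorem 1′

Let $\nu$ be the first $n$ with $\|y_n\|>D$, capped at $T$. Sum Lemma 4 over $n<\nu$, and use $\Psi_0\le1$ and Lemma 5:
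$$\mathbb E\|y_\nu\|^2+\eta\,\mathbb E\sum_{n<\nu}w_n\le1+\frac{d\Lambda}\lambda+\frac{C\eta T}{\Lambda^2}\lesssim d^2\Lambda^4.$$
Since $D^2=d^2\Lambda^5/16$ and $\eta T\ge d^2\Lambda^6$, this gives
$$\mathbb P(\nu<T)\lesssim\frac1\Lambda,\qquad\frac1T\,\mathbb E\sum_{n<\nu}w_n\lesssim\frac1{\Lambda^2}.$$
By Lemma 6 and Jensen's inequality,
$$\mathbb P(f(\hat x)>1)\le\mathbb P(\nu<T)+\frac1T\,\mathbb E\sum_{n<\nu}\Big(\sqrt{\Lambda w_n}+\frac1V\Big)\lesssim\frac1{\sqrt\Lambda}.$$
This is at most $1/8$ for large $C_0$. Returning to the real chain by Lemma 1 adds at most $1/8$.

There are $5qT\lesssim d^2\sigma^2\Lambda^9$ passes. Each uses $O(d+\Lambda\tau)$ calls, including the discarded ones. Undoing the change of units gives the stated count. ∎

### B.5 Proof of Theorem 1

We first give two procedures. Each succeeds with probability at least $3/4$ from any initial law of the chain.

**The factor $d$.** Apply Theorem 1′ with $\Delta=\mu\varepsilon/2$. Strong convexity turns this gap into $\|\hat x-x^*\|^2\le\varepsilon$. Only Assumption 1′ is needed in place of Assumption 1.

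**The factor $\kappa$.** We use the random-direction estimator of [1], with Gaussian directions and with passes. Let $t^2=\mu\varepsilon/(64Ld)$ and $b=d+2\tau$. Using one pass for each sign, set
$$\hat g=\frac1b\sum_{i=1}^b\frac{F(x+te_i,Z_i)-F(x-te_i,Z_i')}{2t}\,e_i,\qquad x^+=x-\gamma\hat g.$$
In the ideal model $\mathbb E\hat g=\nabla f_t(x)$, where $f_t(x)=\mathbb Ef(x+te)$. The function $f_t$ is convex, and $f\le f_t\le f+Ldt^2/2$. Hence
$$\langle\mathbb E\hat g,x-x^*\rangle\ge f(x)-f^*-Ldt^2/2.$$

Split the difference quotient into $\langle\nabla f(x),e\rangle$, a remainder $\xi(e)$ with $|\xi(e)|\le Lt\|e\|^2/2$, and noise. The three corresponding parts of $\hat g$ have the following second moments.

- The linear part has $(1+\frac{d+1}b)\|\nabla f(x)\|^2\le4L(f(x)-f^*)$.
- The remainder has at most $\mathbb E\xi^2+\frac1b\mathbb E[\xi^2\|e\|^2]\lesssim L^2d^2t^2\le\sigma^2/t^2$, using $\mu\varepsilon\le\sigma$.
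- The noise has at most $9\sigma^2/t^2$, by Lemma 2.

So $\mathbb E\|\hat g\|^2\le C_1\big(L(f(x)-f^*)+\sigma^2/t^2\big)$ for a universal $C_1\ge1$. Take $\gamma=\mu\varepsilon t^2/(64C_1\sigma^2)$, for which $\gamma C_1L\le1$. Then
$$\mathbb E\|x^+-x^*\|^2\le\|x-x^*\|^2-\gamma(f(x)-f^*)+\frac{\gamma\mu\varepsilon}{32}\le\Big(1-\frac{\gamma\mu}2\Big)\|x-x^*\|^2+\frac{\gamma\mu\varepsilon}{32}.$$
Starting from $x^0$, the mean squared error is at most $\varepsilon/8$ after
$$\Big\lceil\frac2{\gamma\mu}\log\frac{16R^2}\varepsilon\Big\rceil=\tilde O\Big(\frac{\kappa d\sigma^2}{\mu^2\varepsilon^2}\Big)$$
steps. Each step costs $\tilde O(d+\tau)$ calls. Markov's inequality and Lemma 1 give success probability at least $3/4$.

**Confidence.** Run the cheaper applicable procedure $\lceil8\log(1/\delta)\rceil$ times with accuracy $\varepsilon/9$. Given the past, each run succeeds with probability at least $3/4$. By the Azuma–Hoeffding inequality, more than half succeed with probability at least $1-\delta$.

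Use the usual majority rule: return an output that is within $\frac23\sqrt\varepsilon$ of more than half of the outputs, if there is one. On the event above, every successful output qualifies. Every qualifying output is within $\frac23\sqrt\varepsilon$ of a successful one, and hence within $\sqrt\varepsilon$ of $x^*$. ∎

## C Lower bounds

Divide lengths by $\sqrt{6\varepsilon}$ and values by $6\mu\varepsilon$, and move $x^0$ to the origin. In these units $\mu=1$, $L=\kappa$, $\varepsilon=1/6$ and $R\ge1$. Put
$$\alpha=\bar d^{-1/2},\qquad k=\min\Big\{\frac{\kappa-1}2,\ \bar d\Big\},\qquad\rho=\frac{216\,\alpha}{\sqrt k}.$$
Then $1\le k\le\alpha^{-2}\le d$ and $k\simeq\min\{\kappa,\bar d\}$.

### C.1 Hard functions

Define
$$\Theta(t;r,s)=\frac{k(r^2-2ts+t^2)}{2-t}-3t.$$
For a unit vector $u$, let
$$f_u(x)=\frac{\|x\|^2}2+\min_{0\le t\le1}\Theta\big(t;\|x\|,\langle u,x\rangle\big),\qquad f_\circ(x)=\frac{\|x\|^2}2+\min_{0\le t\le1}\Theta\big(t;\|x\|,0\big).$$
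The reference function $f_\circ$ does not depend on $u$. Let $\mathcal B_u=\{x:|\langle u,x\rangle|\le\alpha\|x\|\}$.

**Lemma 7.**

1. The function $f_u$ is $1$-strongly convex and $\kappa$-smooth.
2. Its minimizer is $s^*u$ for some $s^*\in[5/12,1]$.
3. We have $|f_u-f_\circ|\le\rho$ on $\mathcal B_u$, and $|f_u-f_\circ|\le216k$ everywhere.

*Proof.* (1) The function
$$\Phi(\theta)=\max_{0\le t\le1}\Big\{\frac{(2-t)\|\theta\|^2}{4k}+t\langle\theta,u\rangle+3t\Big\}$$
is $1/(2k)$-strongly convex. Its conjugate is therefore convex and $2k$-smooth. By the minimax theorem,
$$\Phi^*(x)=\min_{0\le t\le1}\Big\{\frac{k\|x-tu\|^2}{2-t}-3t\Big\}=f_u(x)-\frac{\|x\|^2}2.$$
The claim follows since $2k+1\le\kappa$.

(2) Minimize jointly over $(x,t)$. The pair $(u,1)$ has value $-5/2$, and every pair has value at least $-3t$. So an optimal pair has $t\ge5/6$. For fixed $t$, the optimal point is $x=\frac w{1+w}tu$ with $w=2k/(2-t)\ge1$.

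(3) For $t\in[0,1]$, direct calculation gives
$$\Theta(t;r,s)-\Theta(0;r,s)=\frac t{2-t}\Big[k\Big(\frac{r^2}2-2s+t\Big)-3(2-t)\Big]\ge\frac{kt}{2-t}\Big(\frac{r^2}2-2s+t-\frac6k\Big).$$
So all minimizers of $\Theta(\cdot;r,s)$ and of $\Theta(\cdot;r,0)$ are at most $(2|s|+6/k-r^2/2)_+$. Also $|\Theta(t;r,s)-\Theta(t;r,0)|\le2kt|s|$. With $r=\|x\|$ and $s=\langle u,x\rangle$, it follows that
$$|f_u(x)-f_\circ(x)|\le|s|\,\big(4k|s|+12-kr^2\big)_+.\tag{8}$$

On $\mathcal B_u$ we have $k|s|\le\sqrt k\,r$, so (8) vanishes unless $\sqrt k\,r<6$. In that case $|s|\le6\alpha/\sqrt k\le6/k$, and (8) is at most $36|s|\le\rho$.

For general $x$ we have $|s|\le r$, so (8) vanishes unless $r<6$. It is then at most $6(24k+12)\le216k$. ∎

### C.2 Proof of Theorem 2

**The oracle for (a).** In the present units $\sigma\ge4000/6$. Hence $p=2\rho^2/\sigma^2\le1/4$.

Let $B_i\in\{0,1\}$ be the following stationary chain. With probability $\theta=\min\{1,2/\tau\}$ it is redrawn from $\mathrm{Bernoulli}(p)$, and otherwise it stays put. Let $\zeta_i\sim\mathcal N(0,\sigma^2/2)$ be i.i.d. and independent of $(B_i)$. The chain $Z_i=(B_i,\zeta_i)$ satisfies Assumption 3, because $(1-\theta)^j\le4^{-j/\tau}$.

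Define
$$F_u(x,Z)=f_u(x)+\Big(\frac Bp-1\Big)\big(f_u(x)-f_\circ(x)\big)\mathbf 1\{x\in\mathcal B_u\}+\zeta.\tag{9}$$
Its mean is $f_u(x)$. By Lemma 7 its variance is at most $\rho^2/p+\sigma^2/2=\sigma^2$. So Assumptions 1–4 hold.

Suppose that
$$N\le\frac\tau{8p}\log\frac1\delta=\frac{k\,\bar d\,\tau\sigma^2}{16\cdot216^2}\log\frac1\delta.\tag{10}$$
We show that the algorithm fails with probability greater than $\delta$ for some $u$. We may assume that it makes exactly $N$ calls.

**The rare state may not appear.** Let $E$ be the event that $B_i=0$ in all $N$ calls. Its probability does not depend on $u$, and
$$\mathbb P(E)\ge(1-p)(1-\theta p)^N\ge\tfrac34e^{-4pN/\tau}\ge\tfrac34\sqrt\delta\ge3\delta.$$
Conditioned on $E$, the answer to the query $x_i$ is
$$f_\circ(x_i)+\big(f_u(x_i)-f_\circ(x_i)\big)\mathbf 1\{x_i\notin\mathcal B_u\}+\zeta_i.$$
Let $\mathbb P_u$ be the resulting law of the queries, answers and output. Let $\mathbb P_\circ$ be that law when the answers are $f_\circ(x_i)+\zeta_i$.

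**Without it, the direction stays hidden.** Draw $u$ uniformly from the unit sphere. For any fixed $x$, the probability that $x\notin\mathcal B_u$ is at most $2e^{-\ell/2}$. If $\alpha<1$, this is the standard spherical cap bound $2e^{-d\alpha^2/2}$. If $\alpha=1$, the event is empty.

Under $\mathbb P_\circ$ the queries are independent of $u$. The chain rule for relative entropy, Lemma 7 and (10) give
$$\mathbb E_u\,\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_u)\le\frac{N(216k)^2}{\sigma^2}\cdot2e^{-\ell/2}\le\frac18\,d^4\tau\log\frac1\delta\cdot e^{-\ell/2}\le\frac1{128}.$$
By Pinsker's and Jensen's inequalities, the average total variation distance between $\mathbb P_\circ$ and $\mathbb P_u$ is at most $1/16$.

Under $\mathbb P_\circ$ the output is also independent of $u$, so $\langle\hat x,u\rangle\le0$ with probability at least $1/2$. On that event, Lemma 7 gives $\|\hat x-x^*\|^2\ge25/144>1/6$. The failure probability, averaged over $u$, is therefore at least
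$$3\delta\Big(\frac12-\frac1{16}\Big)>\delta.$$
Hence (10) is false. Restoring the units gives (4).

**Bounded noise, part (b).** Use (9) with $p=1/4$ and $\zeta=0$, and set $\sigma=3\rho$. Then $|F_u-f_u|\le\sigma$ everywhere.

Suppose $N\le\frac\tau2\log(1/\delta)$. As before, $\mathbb P(E)\ge3\delta$. On $E$, the run coincides with the run on exact values of $f_\circ$ until a query leaves $\mathcal B_u$. The latter run is independent of $u$, so this happens with probability at most $2Ne^{-\ell/2}\le1/16$. The average failure probability again exceeds $\delta$.

Thus $N>\frac\tau2\log(1/\delta)$. Since $k\bar d\sigma^2=648^2$, this is (4) at the stated noise level. ∎
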